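\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bC{\mathbb{C}}
\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bT{\mathbb{T}}
\def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\NN{\mathcal{NN}}

\begin{document}

\title{Quasi-analytic decay and the transfer of approximation rates from shift-invariant spaces to deep ReLU neural networks}
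\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the generator of a shift-invariant space must decay for the approximation rates of the space to carry over to deep ReLU networks, and we find the exact threshold. Let the generator be continuous and of size $\cO(e^{-|x|\theta(|x|)})$, where $\theta$ is non-increasing and $\theta(t)\ge c(1+t)^{-1/2}$. If $\int_1^\infty\theta(t)\,dt/t=\infty$, then every function on $[0,1]^d$ that is approximated in $L^p$ at the rate $2^{-\beta j}$ from the dyadic dilates of the space, with bounded coefficients, is approximated by networks of width $N$ and depth $L$ at the rate $(NL)^{-2\beta/d}$, up to a logarithmic factor. This holds for $1\le p<\infty$, and for $p=\infty$ when the hypothesis holds on a neighborhood of the cube. The generator need not be smooth, stable, refinable or well approximated by networks. If the integral converges, there are a generator with this decay and a function that lies in the closure of every dilated space but has no positive approximation order by networks.
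\end{abstract}

\section{Introduction}

The approximation rates of deep ReLU networks on classical smoothness classes are now known very precisely. Following \citet{yarotsky2018,lu2021} and \citet{siegel2023}, it was shown by \citet{yang2025} that networks of width $N$ and depth $L$ approximate Sobolev and Besov functions of smoothness $s$ on $[0,1]^d$ with error $\cO((NL)^{-2s/d})$. For H\"older functions, \citet{nagler2026} improved this to $\cO((N^2L^2\log N)^{-s/d})$.

\citet{yang2022} proposed a way to obtain such rates without reference to smoothness. They start from a function $f$ that is approximated with error $\cO(2^{-\beta j})$ by sums
\[
\sum_{n\in\bZ^d}c_n\varphi(2^jx-n)
\]
with bounded coefficients. If the generator $\varphi$ has compact support and is itself approximated by networks at the rate $(NL)^{-\alpha}$, they show that $f$ is approximated at the rate $(NL)^{-\min\{\alpha,2\beta/d\}}$, up to logarithms. Later work has supplied very efficient networks for refinable generators and for refinement iterates \citep{daubechies2023,gantumur2026}. All of these constructions use compact support, which guarantees that only a bounded number of shifts is active at each point. Many generators of signal processing lack this property, among them those of recursive filter banks \citep{herley1993} and all band-limited ones.

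This leads to the question studied here: if nothing is known about a continuous generator except its decay, how fast must the decay be for the linear rate $\beta$ to imply the network rate $2\beta/d$? We show that the dividing line is the quasi-analyticity condition of \citet{ingham1934}. For example, the bound
\[
|\varphi(x)|\le C\exp\left(-|x|/\log^b(e+|x|)\right)
\]
with $0\le b\le1$ gives the full exponent $2\beta/d$, however rough $\varphi$ may be. With any $b>1$ it gives no positive exponent at all, even for functions whose linear approximation error is zero at every scale. As far as we know, this threshold has not been considered before, either for neural networks or for the inverse theorem that lies behind it.

Our networks do not approximate the generator. We first prove that quasi-analytic decay forces $f$ to have some positive smoothness, although $\varphi$ may have none. The main tool is the division theorem of \citet{bierstone2017} for quasi-analytic functions. We then use the hypothesis at several scales at once to write $f$, approximately, as a short product of small matrices indexed by the binary digits of $x$. A network evaluates this product by bit extraction. In the opposite direction, slower decay allows one generator to carry infinitely many Weierstrass functions in separate frequency bands, and their sum is too rough for networks.

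Section \ref{sec:pre} fixes the notation. The main theorems are stated in section \ref{sec:main}, applied to wavelets in section \ref{sec:app} and discussed in section \ref{sec:dis}. Sections \ref{sec:inverse} and \ref{sec:network} prove the positive results, and sections \ref{sec:counter} and \ref{sec:boundary} construct the counterexamples.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\Omega=[0,1]^d$, $\Omega_a=[-a,1+a]^d$ for $a\ge0$, $\bT^d=\bR^d/\bZ^d$ and $\bZ^d_j=\{0,\dots,2^j-1\}^d$. The Euclidean norm is $|\cdot|$ and the norm of $L^p(\bR^d)$ is $\|\cdot\|_p$. For a multi-index $\gamma$, the symbol $|\gamma|$ means its order. We put $e(t)=e^{2\pi it}$ and $\hat u(\xi)=\int u(x)e(-x\cdot\xi)\,dx$.

The dyadic cubes of level $j$ are the sets $2^{-j}(n+[0,1)^d)$, $n\in\bZ^d$. The mean of $u$ over a cube $I$ is $\langle u\rangle_I$, and $E_ju$ is the function that equals $\langle u\rangle_I$ on each dyadic cube $I$ of level $j$. The operator $E_j$ is a contraction on $L^p(\bR^d)$ and on $L^p(\Omega)$.

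\subsection{Neural networks}

A ReLU network of depth $L$ is a composition of $L$ affine maps, with $t\mapsto\max\{t,0\}$ applied to every coordinate between consecutive maps. Its width is the largest intermediate dimension. The real-valued functions computed by networks of width at most $N$ and depth at most $L$ form the class $\NN(N,L)$. The weights are unrestricted. Along a line, each hidden layer cuts an interval of linearity into at most $N+1$ parts. Hence the restriction of $\phi\in\NN(N,L)$ to a line has at most $(N+1)^L$ linear pieces.

\subsection{Shift-invariant spaces}

A \emph{generator} is a continuous function $\varphi:\bR^d\to\bR^r$. The case $r=1$ gives the usual principal spaces, and we allow any $r\in\bN$. For $j\ge0$, the space $\cS_j(\varphi)$ consists of the finite sums
\[
g(x)=\sum_{n\in\bZ^d}c_n\cdot\varphi(2^jx-n),\qquad c_n\in\bR^r,
\]
and $\cS_j(\varphi,M)$ consists of those with $\|c_n\|_{\ell^\infty}<M$ for all $n$.

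\begin{definition}[Decay]
A \emph{profile} is a non-increasing function $\theta:[0,\infty)\to(0,\infty)$ with $\inf_{t}(1+t)^{1/2}\theta(t)>0$. It is \emph{quasi-analytic} if
\[
\int_1^\infty\frac{\theta(t)}{t}\,dt=\infty.
\]
We denote by $\cG(\theta)$ the set of generators such that $|\varphi(x)|\le Ce^{-|x|\theta(|x|)}$ for some $C$ and all $x$.
\end{definition}

Constant profiles correspond to exponential decay. For any profile and any $\varphi\in\cG(\theta)$, there is $c>0$ with
\begin{equation}\label{eq:Phi}
\Phi_k:=\sup_{x\in\Omega}\|\varphi(x+k)\|_{\ell^1}=\cO\big(e^{-c\sqrt{|k|}}\big),\qquad k\in\bZ^d.
\end{equation}

\subsection{Approximation}

In a normed space $\cB$, let $\cE(f,\cH;\cB)=\inf_{h\in\cH}\|f-h\|_\cB$, and let $\cE(\cF,\cH;\cB)$ be the supremum of this quantity over $f\in\cF$. Adapting the terminology of \citet{yang2022}, we say that $f$ has \emph{approximation order} at least $\alpha$ in $\cB$ if $\cE(f,\NN(N,L);\cB)\le C(NL)^{-\alpha}$ whenever $N$ and $L$ both exceed a fixed constant.

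For $\beta>0$ and $1\le p\le\infty$, our target class is
\[
\cA^\beta_p(\varphi,\Omega_a):=\left\{f\in L^p(\Omega_a):\ \cE(f,\cS_j(\varphi,1);L^p(\Omega_a))\le2^{-\beta j}\text{ for all }j\ge0\right\}.
\]
Any $f\in L^p(\Omega_a)$ with $\cE(f,\cS_j(\varphi,M);L^p(\Omega_a))=\cO(2^{-\beta j})$ for some $M$ is a multiple of a member of this class. If $\varphi\in\cG(\theta)$, all members are bounded by $\sum_k\Phi_k$. For $p=\infty$ they have continuous representatives, which we always use.

\section{Transfer of approximation rates}\label{sec:main}

The first main theorem says that quasi-analytic decay is the only thing one needs to know about the generator.

\begin{theorem}[Quasi-analytic decay is sufficient]\label{thm:main}
Let $\theta$ be a quasi-analytic profile and $\varphi\in\cG(\theta)$. Let $\beta>0$, $1\le p\le\infty$ and $a\ge0$, with $a>0$ if $p=\infty$. Then there are constants $C$ and $N_0$ such that, for all $N,L\ge N_0$,
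\begin{equation}\label{eq:rate}
\cE\big(\cA^\beta_p(\varphi,\Omega_a),\NN(N,L);L^p(\Omega)\big)\le C(NL)^{-2\beta/d}(\log_2NL)^{\kappa},
\end{equation}
where $\kappa=2d+4\beta+2\beta/d$.
\end{theorem}

The second says that under any other profile no algebraic rate survives.

\begin{theorem}[Quasi-analytic decay is necessary]\label{thm:counter}
Let $d\ge1$ and let $\theta$ be a profile that is not quasi-analytic. There are a scalar generator $\varphi\in\cG(\theta)$, a continuous function $f:\bR^d\to\bR$ and integers $k_m\to\infty$ such that
\[
\cE(f,\cS_j(\varphi,1);L^\infty(\Omega_a))=0\qquad\text{for all }j\ge0\text{ and }a\ge0,
\]
while
\begin{equation}\label{eq:lower}
\cE(f,\NN(N,L);L^1(\Omega))\ge k_m^{-2}\qquad\text{whenever }L\log_2(N+1)\le k_m.
\end{equation}
\end{theorem}

This function belongs to every class $\cA^\beta_p(\varphi,\Omega_a)$. Yet for each fixed $L$, the choice $N=\lfloor2^{k_m/L}\rfloor-1$ shows that its error is at least $(L\log_2(N+2))^{-2}$ for infinitely many $N$. So it has no positive approximation order in any $L^p(\Omega)$.

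Theorem \ref{thm:main} is obtained in two steps. The first is an inverse theorem in which networks play no role.

\begin{theorem}[Inverse theorem]\label{thm:inverse}
Under the assumptions of Theorem \ref{thm:main}, there are $\mu,B>0$ such that every $f\in\cA^\beta_p(\varphi,\Omega_a)$ satisfies
\begin{equation}\label{eq:smooth}
\|f-E_jf\|_{L^p(\Omega)}\le B2^{-\mu j}\qquad\text{for all }j\ge0.
\end{equation}
\end{theorem}

For $p=\infty$ this says that $f$ is H\"older continuous on $\Omega$. The exponent $\mu$ depends on the generator and may be far smaller than $\beta$, so the known results for smooth functions would only give the order $2\mu/d$. The second step shows that the size of $\mu$ does not affect the order.

\begin{theorem}[Any positive smoothness suffices]\label{thm:network}
Let $\theta$ be any profile, $\varphi\in\cG(\theta)$, $1\le p\le\infty$ and $\beta,\mu,B>0$. Let $\cF$ be the set of all $f\in\cA^\beta_p(\varphi,\Omega)$ that satisfy \eqref{eq:smooth}. Then there are constants $C$ and $N_0$ such that, for all $N,L\ge N_0$,
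\[
\cE(\cF,\NN(N,L);L^p(\Omega))\le C(NL)^{-2\beta/d}(\log_2NL)^{\kappa}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The restriction to $\Omega$ of any $f\in\cA^\beta_p(\varphi,\Omega_a)$ lies in $\cA^\beta_p(\varphi,\Omega)$, and it satisfies \eqref{eq:smooth} by Theorem \ref{thm:inverse}. Hence Theorem \ref{thm:network} applies.
\end{proof}

In the uniform norm, Theorem \ref{thm:main} asks for the linear rate on a slightly larger cube. This requirement cannot be removed from the theorem, whatever the decay.

\begin{proposition}\label{prop:boundary}
Let $d\ge2$ and let $w:[0,\infty)\to(0,\infty)$ be non-increasing. There are a generator $\varphi:\bR^d\to\bR^2$ with $|\varphi(x)|\le Cw(|x|)$, a function $f\in C(\Omega)$ and integers $k_m\to\infty$ such that $\cE(f,\cS_j(\varphi,1);L^\infty(\Omega))=0$ for all $j\ge0$, while \eqref{eq:lower} holds with $L^\infty$ in place of $L^1$.
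\end{proposition}

We add two remarks on the hypotheses.

\begin{remark}\label{rem:holder}
If $\varphi\in\cG(\theta)$ is H\"older continuous with exponent $\eta$, then \eqref{eq:rate} holds for every profile and with $a=0$. Indeed, \eqref{eq:Phi} gives $\sum_n|\varphi(x-n)-\varphi(y-n)|\le C|x-y|^{\eta/2}$. Therefore $\|f-E_{2j}f\|_{L^p(\Omega)}=\cO(2^{-\beta j}+2^{-\eta j/2})$ on $\cA_p^\beta(\varphi,\Omega)$, and Theorem \ref{thm:network} applies. The threshold is thus a phenomenon of rough generators.
\end{remark}

\begin{remark}
The bound on the coefficients cannot be dropped. For $\varphi(x)=e^{-|x|^2}$, each space $\cS_j(\varphi)$ is dense in $C(\Omega_a)$ by the Stone--Weierstrass theorem.
\end{remark}

\section{Application to wavelets with infinite filters}\label{sec:app}

\subsection{Approximation of wavelet expansions}

Given a scalar generator $\varphi\in\cG(\theta)$ and a real function $\tilde\varphi\in L^1(\bR^d)$, consider the quasi-projections
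\[
\cQ_jf=\sum_{n\in\bZ^d}2^{jd}\langle f,\tilde\varphi(2^j\cdot-n)\rangle\,\varphi(2^j\cdot-n),\qquad f\in L^\infty(\bR^d).
\]

\begin{corollary}\label{cor:wavelet}
Suppose that $\theta$ is quasi-analytic or that $\varphi$ is H\"older continuous. If $f$ is bounded and $\|f-\cQ_jf\|_p=\cO(2^{-\beta j})$, where $1\le p\le\infty$, then for all sufficiently large $N$ and $L$,
\[
\cE(f,\NN(N,L);L^p(\Omega))\le C(NL)^{-2\beta/d}(\log_2NL)^\kappa.
\]
If $\varphi$ is the orthonormal scaling function of a multiresolution analysis, then $\varphi$ and its wavelets have every approximation order in $L^\infty(\Omega)$.
\end{corollary}

\begin{proof}
The coefficients of $\cQ_jf$ are bounded by $\|f\|_\infty\|\tilde\varphi\|_1$, and the series converges uniformly on $\Omega_1$. So a multiple of $f$ lies in $\cA^\beta_p(\varphi,\Omega_1)$, and we use Theorem \ref{thm:main} or Remark \ref{rem:holder}. For the last claim take $\tilde\varphi=\varphi$. The scaling function and the wavelets are bounded and are reproduced by $\cQ_j$ for $j\ge1$, so $\beta$ is arbitrary.
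\end{proof}

The corollary covers the continuous scaling functions of the recursive filter banks of \citet{herley1993}, which decay exponentially. It also covers band-limited scaling functions with the subexponential decay constructed by \citet{dziubanski1998}. The exponent $\beta$ is not limited by the smoothness of $\varphi$, so the result extends beyond the range in which wavelet coefficients characterize Besov spaces.

\subsection{Optimality of the exponent}

Let $\beta$ be an integer and let $\varphi$ be a tensor product B-spline of order larger than $\beta$. By spline quasi-interpolation, a fixed multiple of the unit ball of $W^{\beta,\infty}(\bR^d)$ lies in $\cA^\beta_p(\varphi,\Omega_a)$. The error of this ball in $L^p(\Omega)$ is at least $c(N^2L^2\log_2NL)^{-\beta/d}$ by \citet[Corollary 4.7]{yang2022}. Hence the exponent $2\beta/d$ in Theorem \ref{thm:main} cannot be increased in general.

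\section{Discussion}\label{sec:dis}

The closest earlier result is Theorem 3.6 of \citet{yang2022}. Theorem \ref{thm:main} removes its term $(NL)^{-\alpha}$ and replaces compact support by quasi-analytic decay, and Theorem \ref{thm:counter} shows that no weaker profile will do. We pay for this generality with a larger power of the logarithm, which we have not tried to optimize, and with a neighborhood of the cube when $p=\infty$. Proposition \ref{prop:boundary} shows that the neighborhood is needed when $d,r\ge2$. We do not know whether it is needed when $d=1$ or $r=1$. The proof gives no effective value of $\mu$, and hence none of $N_0$.

The classical theory of shift-invariant spaces determines the rate at which all smooth functions are approximated \citep{deboor1994}. Inverse theorems usually rest on nested spaces and on a Bernstein inequality that comes from the smoothness of the generator \citep[Chapter 7]{devore1993}. Neither is available in Theorem \ref{thm:inverse}. Our substitute, Proposition \ref{prop:key}, is a Bernstein-type inequality that comes from decay. The use of Fourier series over the lattice is standard in this theory, and the facts on quasi-analytic functions are those of \citet{bierstone2004,bierstone2017}.

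The successive projections in section \ref{sec:network} are an $L^p$ version of the tensor-train truncation of \citet{oseledets2011}. Treating the digits of $x$ as tensor indices is the quantization idea of \citet{khoromskij2011}, whose approximation theory was developed by \citet{ali2020}. The network components are known and go back to the bit extraction of \citet{bartlett1998}. The lower bounds count linear pieces, as in \citet{telgarsky2016}.

\section{Proof of Theorem \ref{thm:inverse}}\label{sec:inverse}

The theorem follows from an inequality that holds for all elements of the space, with no condition on their coefficients.

\begin{proposition}\label{prop:key}
Let $\theta$ be a quasi-analytic profile and $\varphi\in\cG(\theta)$. There is $\ell\in\bN$ such that
\[
\|g-E_{j+\ell}g\|_p\le\tfrac12\|g-E_jg\|_p
\]
for all $j\ge0$, $g\in\cS_j(\varphi)$ and $1\le p\le\infty$.
\end{proposition}

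Let us first deduce the theorem. Given $f\in\cA^\beta_p(\varphi,\Omega_a)$, choose $g_j\in\cS_j(\varphi,1)$, with coefficients $c_{j,n}$, such that $\|f-g_j\|_{L^p(\Omega_a)}\le2^{1-\beta j}$. We shall find a function $F$ that equals $f$ on $\Omega$, functions $\tilde g_j\in\cS_j(\varphi)$ and constants $C_0,\nu>0$ independent of $f$ such that
\begin{equation}\label{eq:global}
\|F\|_p\le C_0,\qquad\|F-\tilde g_j\|_p\le C_02^{-\nu j}.
\end{equation}

Case I: $p<\infty$. Let $F=1_\Omega f$, and let $\tilde g_j$ keep only the terms of $g_j$ with $n\in\bZ_j^d$. On the cube $2^{-j}(m+(0,1)^d)$, the difference $|1_\Omega g_j-\tilde g_j|$ is at most the sum of $\Phi_k$ over those $k$ for which exactly one of $m$ and $m-k$ lies in $\bZ^d_j$. For a given $k$, there are at most $2\|k\|_{\ell^1}2^{j(d-1)}$ such $m$. By \eqref{eq:Phi}, the difference is $\cO(1)$ in $L^\infty$ and $\cO(2^{-j})$ in $L^1$. This gives \eqref{eq:global} with $\nu=\min\{\beta,1/p\}$.

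Case II: $p=\infty$ and $a>0$. Take a Lipschitz function $\chi:\bR^d\to[0,1]$ that equals $1$ on $\Omega$ and vanishes outside $\Omega_a$. Let $F=\chi f$, and let $\tilde g_j$ have the coefficients $\chi(2^{-j}n)c_{j,n}$. Then
\[
|\chi(x)g_j(x)-\tilde g_j(x)|\le C2^{-j}\sum_n|2^jx-n|\,|\varphi(2^jx-n)|=\cO(2^{-j}),
\]
which gives \eqref{eq:global} with $\nu=\min\{\beta,1\}$.

In both cases put $t_j=\|F-E_jF\|_p$. Proposition \ref{prop:key}, applied to $\tilde g_j$, yields
\[
t_{j+\ell}\le\tfrac12t_j+3C_02^{-\nu j}.
\]
Let $\mu=\min\{\nu,1/(2\ell)\}$ and $B=15C_0$. For $j<\ell$ we have $t_j\le2C_0\le B2^{-\mu j}$. If $t_j\le B2^{-\mu j}$, then $t_{j+\ell}\le0.7B2^{-\mu j}\le B2^{-\mu(j+\ell)}$. Thus \eqref{eq:smooth} follows by induction.

The next two subsections prepare the proof of Proposition \ref{prop:key}.

\subsection{Quasi-analytic classes}

Let $\Lambda=(\Lambda_k)_{k\ge0}$ be a positive sequence with $\Lambda_0=1$ such that
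\begin{equation}\label{eq:DC}
\frac{\Lambda_{k+1}}{\Lambda_k}\text{ is non-decreasing},\qquad\sup_{k\ge1}\Big(\frac{\Lambda_{k+1}}{\Lambda_k}\Big)^{1/k}<\infty,\qquad\sum_{k\ge0}\frac{\Lambda_k}{(k+1)\Lambda_{k+1}}=\infty.
\end{equation}
The quasi-analytic Denjoy--Carleman class $\cC_\Lambda$ consists of the smooth functions $h:\bR^d\to\bR$ that satisfy, on each compact set, bounds $|D^\gamma h|\le C^{|\gamma|+1}|\gamma|!\,\Lambda_{|\gamma|}$ for all $\gamma$. It is a ring and is closed under differentiation. We write $\tau_\xi h$ for the Taylor series of $h$ at $\xi$, a formal power series in $t=(t_1,\dots,t_d)$.

We use two theorems of Bierstone and Milman. Part (i) below is topological Noetherianity \citep[Theorem 6.1]{bierstone2004}. Part (ii) is the quasi-analytic Malgrange division theorem, the main result of \citet{bierstone2017}.

\begin{lemma}\label{lem:BM}
Assume \eqref{eq:DC}.
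\begin{enumerate}
\item[(i)] For any $h_1,h_2,\ldots\in\cC_\Lambda$, the sets $\{\xi\in\Omega:h_1(\xi)=\dots=h_n(\xi)=0\}$ are the same for all large $n$.
\item[(ii)] Let $h_1,\dots,h_s\in\cC_\Lambda^q$ and $u\in C^\infty(\bR^d)^q$. Suppose that, at every $\xi\in\bR^d$, the series $\tau_\xi u$ lies in the submodule of $\bR[[t]]^q$ generated by $\tau_\xi h_1,\dots,\tau_\xi h_s$. Then $u=\sum_ia_ih_i$ for some $a_i\in C^\infty(\bR^d)$.
\end{enumerate}
\end{lemma}

The decay of the generator enters through the following moment estimate.

\begin{lemma}\label{lem:moment}
Let $\theta$ be a quasi-analytic profile and $\varphi\in\cG(\theta)$. There are a sequence $\Lambda$ satisfying \eqref{eq:DC} and a constant $C$ such that $\sum_n|n|^k\Phi_n\le C^{k+1}k!\,\Lambda_k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Replacing $\theta$ by $\min\{\theta,1\}$, we may assume that $\theta\le1$. Let $\Lambda_k=\prod_{i=1}^k\theta(i^8)^{-1}$. The ratio $\Lambda_k/\Lambda_{k-1}=1/\theta(k^8)$ is non-decreasing and is $\cO(k^4)$. Moreover, $\sum_k\theta(k^8)/k\ge\frac18\int_1^\infty\theta(t)\,dt/t=\infty$. So \eqref{eq:DC} holds.

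Let $k\ge1$. The factors of $\Lambda_k$ with $i\ge\sqrt k$ are at least $1/\theta(k^4)$, and the others are at least $1$. Since $1/\theta(k^4)=\cO(k^2)$, it follows that
\[
\theta(k^4)^{-k}\le\theta(k^4)^{-\sqrt k}\Lambda_k\le C^k\Lambda_k.
\]
For $0\le t\le k^4$ we have $t^ke^{-t\theta(t)}\le t^ke^{-t\theta(k^4)}\le k!\,\theta(k^4)^{-k}$. For $t\ge k^4$ we have $t^ke^{-t\theta(t)}\le\exp(t^{1/4}\log t-c\sqrt t)\le C$. Hence $(1+|x|)^k|\varphi(x)|\le C^{k+1}k!\,\Lambda_k$ for all $x$, and the same bound, with a larger $C$, holds for $(1+|n|)^k\Phi_n$. We use it with $k+d+1$ in place of $k$ and sum over $n$. The shift of the index costs only a polynomial factor in $k$.
\end{proof}

\subsection{Finite generation}

We give $C^\infty(\bT^d)$, the space of real smooth periodic functions, its usual Fr\'echet topology. The proof of the next lemma uses the standard method of initial exponents, which also underlies \citet{bierstone2017}.

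\begin{lemma}\label{lem:finite}
Assume \eqref{eq:DC}, and let $\cH\subseteq\cC_\Lambda^q$ be any family of $\bZ^d$-periodic functions. There are $h_1,\dots,h_s\in\cH$ such that
\[
\cM=\Big\{\sum_{i=1}^sa_ih_i:\ a_i\in C^\infty(\bT^d)\Big\}
\]
is closed in $C^\infty(\bT^d)^q$ and contains $\cH$.
\end{lemma}

\begin{proof}
We use Krull's intersection theorem in the following form: a series belongs to a submodule of $\bR[[t]]^q$ if, for every $k$, it agrees up to degree $k$ with an element of the submodule.

Call $Y\subseteq\Omega$ \emph{good} if there is a finite subfamily of $\cH$ whose Taylor series generate, at every $\xi\in Y$, the same submodule as the Taylor series of all of $\cH$. A finite union of good sets is good. We claim that $\Omega$ is good.

Call $Y$ a \emph{zero set} if it is the set of common zeros in $\Omega$ of finitely many functions of $\cC_\Lambda$. If the claim fails, Lemma \ref{lem:BM}(i) provides a minimal zero set $Y$ that is not good. Let $\cD$ be the ring of restrictions to $Y$ of functions in $\cC_\Lambda$. It is an integral domain. Indeed, if $uv=0$ in $\cD$ with $u,v\ne0$, then $Y$ is the union of two smaller zero sets, which are good.

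Let $\cI$ be the submodule of $\cD[[t]]^q$ generated by the series $\sum_\gamma(D^\gamma h)|_Y\,t^\gamma/\gamma!$ with $h\in\cH$. Evaluating the coefficients at $\xi\in Y$ sends such a series to $\tau_\xi h$. Order the monomials $t^\gamma\mathbf e_\nu$, $1\le\nu\le q$, lexicographically by $(|\gamma|,\nu,\gamma)$. The initial monomial of a nonzero series is the smallest one that occurs in it. By Dickson's lemma, there are finitely many nonzero $G_i\in\cI$ such that the initial monomial of every nonzero element of $\cI$ is a multiple of that of some $G_i$. Let $\Delta\in\cD\setminus\{0\}$ be the product of the initial coefficients of the $G_i$, with $\Delta=1$ if $\cI=0$.

If $0\ne H\in\cI$, we can choose $i$, $\gamma$ and $c\in\cD$ so that $\Delta H-ct^\gamma G_i$ is zero or has a larger initial monomial than $H$. This series is again in $\cI$. Only finitely many monomials have degree at most $k$. So, by repeating the step, we find for each $k$ an integer $n$ such that $\Delta^nH$ agrees up to degree $k$ with a combination of the $G_i$. Now evaluate at a point $\xi\in Y$ with $\Delta(\xi)\ne0$. By Krull's theorem, the value of $H$ lies in the submodule generated by the values of the $G_i$. The $G_i$ involve only finitely many members of $\cH$, so $\{\xi\in Y:\Delta(\xi)\ne0\}$ is good. The rest of $Y$ is a smaller zero set and is good as well. This contradiction proves the claim.

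Let $h_1,\dots,h_s$ be a finite subfamily that works for $\Omega$. By periodicity it works for all $\xi\in\bR^d$. Let $\cM'$ be the set of $u\in C^\infty(\bT^d)^q$ that satisfy the hypothesis of Lemma \ref{lem:BM}(ii). It contains $\cH$ and $\cM$. It is closed, because by Krull's theorem it is defined by linear conditions, each of which involves finitely many derivatives at one point. Finally, any $u\in\cM'$ equals $\sum_ia_ih_i$ with $a_i\in C^\infty(\bR^d)$. Take $\chi\in C_c^\infty(\bR^d)$ with $\sum_n\chi(\cdot+n)=1$ and replace $a_i$ by $\sum_n(\chi a_i)(\cdot+n)$. This makes the $a_i$ periodic and preserves the identity. Hence $\cM'=\cM$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

By dilation we may assume that $j=0$. For every dyadic cube $I\subseteq[0,1)^d$, define
\[
Z_I(\xi)=\sum_{n\in\bZ^d}\langle\varphi-E_0\varphi\rangle_{I+n}\,e(n\cdot\xi)\in\bC^r\cong\bR^{2r}.
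\]
The $n$-th coefficient has norm at most $2\Phi_n$, so $Z_I\in\cC_\Lambda^{2r}$ by Lemma \ref{lem:moment}. Lemma \ref{lem:finite} gives cubes $I_1,\dots,I_s$ such that the continuous linear map
\[
\Gamma:C^\infty(\bT^d)^s\to C^\infty(\bT^d)^{2r},\qquad\Gamma(a_1,\dots,a_s)=\sum_ia_iZ_{I_i},
\]
has a closed range $\cM$ that contains every $Z_I$. By the open mapping theorem for Fr\'echet spaces, $\Gamma$ is open onto $\cM$.

Let $w_k=c(1+|k|)^{-d-1}$, where $c$ is chosen so that $\sum_{k\in\bZ^d}w_k=1$. Write $\hat a(k)$ for the Fourier coefficients of $a$ and $|I|$ for the volume of $I$. The set
\[
U=\Big\{(a_i):\ \sum_i|I_i|^{-1}|\hat a_i(k)|\le\tfrac12w_k\text{ for all }k\in\bZ^d\Big\}
\]
contains a ball of the $C^{d+1}$ norm. So $\Gamma(U)$ is a neighborhood of $0$ in $\cM$.

For $x\in[0,1)^d$, let $I(x,\ell)$ be the dyadic cube of level $\ell$ that contains $x$, and put
\[
D_{x,\ell}(\xi)=\sum_n(\varphi-E_\ell\varphi)(x+n)\,e(n\cdot\xi).
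\]
These coefficients are bounded by $2\Phi_n$, and they tend to $0$ uniformly in $x$ as $\ell\to\infty$, since $\varphi$ is uniformly continuous. By dominated convergence, $D_{x,\ell}\to0$ in $C^\infty(\bT^d)^{2r}$, uniformly in $x$. We have $D_{x,\ell}-D_{x,l}=Z_{I(x,l)}-Z_{I(x,\ell)}\in\cM$. Letting $l\to\infty$ shows that $D_{x,\ell}\in\cM$. Hence we can fix $\ell$ so that $D_{x,\ell}\in\Gamma(U)$ for all $x\in[0,1)^d$.

Given $x$, write $D_{x,\ell}=\sum_ia_iZ_{I_i}$ with $(a_i)\in U$. Comparing Fourier coefficients shows that each component $g$ of $\varphi$ satisfies
\[
(g-E_\ell g)(x+n)=\sum_{i=1}^s\sum_{k\in\bZ^d}\hat a_i(k)\,\langle g-E_0g\rangle_{I_i+n-k}\qquad\text{for all }n\in\bZ^d.
\]
This family of identities is linear in $g$ and invariant under integer shifts. It therefore holds for every $g\in\cS_0(\varphi)$. Since $|\langle u\rangle_{I_i+n}|\le|I_i|^{-1}\|u\|_{L^p(\Omega+n)}$, we obtain
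\[
\sup_{x\in[0,1)^d}|(g-E_\ell g)(x+n)|\le\tfrac12\sum_kw_k\|g-E_0g\|_{L^p(\Omega+n-k)}.
\]
Taking the $\ell^p$ norm in $n$ and using Young's inequality proves the proposition.

\section{Proof of Theorem \ref{thm:network}}\label{sec:network}

Fix an integer $m\ge2$ with $\mu(1+m/2)\ge\beta$. Let $j$ be a large even integer, and put
\[
j_i=j+ij/2\quad(0\le i\le m),\qquad J=j_m.
\]
Then $\|f-E_Jf\|_{L^p(\Omega)}\le B2^{-\beta j}$ for $f\in\cF$. We split the first $J$ binary digits of $x\in[0,1)^d$ into the blocks
\[
y_0=\lfloor2^jx\rfloor\in\bZ^d_j,\qquad y_i=\lfloor2^{j_i}x\rfloor-2^{j/2}\lfloor2^{j_{i-1}}x\rfloor\in\bZ^d_{j/2}\quad(1\le i\le m),
\]
where integer parts are taken coordinate-wise. The tuple $(y_0,\dots,y_i)$ labels the dyadic cube of level $j_i$ that contains $x$. In this section, constants do not depend on $j$ or on $f\in\cF$.

\subsection{Low-rank decomposition}

\begin{lemma}\label{lem:TT}
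There is an integer $R\asymp j^{2d}$ such that, for each $f\in\cF$, some function
\begin{equation}\label{eq:TT}
\tilde f=\sum_{k_0=1}^RG_0^{k_0}(y_0)\sum_{k_1,\dots,k_{m-1}=1}^RG_1^{k_0,k_1}(y_1)\cdots G_{m-1}^{k_{m-2},k_{m-1}}(y_{m-1})\,G_m^{k_{m-1}}(y_m)
\end{equation}
satisfies $\|f-\tilde f\|_{L^p(\Omega)}=\cO(R2^{-\beta j})$, and all its factors are $\cO(2^{jd})$ in absolute value.
\end{lemma}

\begin{proof}
All norms in this proof are those of $L^p(\Omega)$. Let $X_i$ be the space of functions of $(y_0,\dots,y_i)$, and let $T=E_Jf\in X_m$. By \eqref{eq:Phi}, there is an integer $\rho\asymp j^2$ with $\sum_{\|k\|_{\ell^\infty}>\rho}\Phi_k\le2^{-2\beta j}$. Put $R=r(2\rho+1)^d$.

Fix $0\le i<m$ and choose $g\in\cS_{j_i}(\varphi,1)$, with coefficients $c_n$, such that $\|f-g\|\le2^{1-\beta j_i}$. Separating integer and fractional parts as in \citet[Lemma 3.1]{yang2022}, we see that $g$ differs by at most $2^{-2\beta j}$ from
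\[
\sum_{\|k\|_{\ell^\infty}\le\rho}c_{\lfloor2^{j_i}x\rfloor-k}\cdot\varphi\big(2^{j_i}x-\lfloor2^{j_i}x\rfloor+k\big).
\]
Let $T_i$ be the image of this function under $E_J$. It is a sum of $R$ products of a function of $(y_0,\dots,y_i)$ and a function of $(y_{i+1},\dots,y_m)$, and
\[
\|T-T_i\|\le\epsilon_i:=2^{1-\beta j_i}+2^{-2\beta j}.
\]
Let $A_i\subseteq X_i$ be the span of the first factors, so that $\dim A_i\le R$. By Auerbach's lemma and the Hahn--Banach theorem, there are $u_{i,k}\in A_i$ and $u^*_{i,k}\in X_i^*$, all of norm at most $1$, such that
\[
\Pi_iu=\sum_{k=1}^Ru^*_{i,k}(u)\,u_{i,k}
\]
is a projection of $X_i$ onto $A_i$. Let $\Pi_i$ act on $X_m$ with the variables $y_{i+1},\dots,y_m$ held fixed. By Fubini's theorem its norm is at most $R$. Since $\Pi_iT_i=T_i$, we have $\|T-\Pi_iT\|\le(1+R)\epsilon_i$.

Define $\tilde f=\Pi_0\Pi_1\cdots\Pi_{m-1}T$. Telescoping gives
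\[
\|T-\tilde f\|\le\sum_{i=0}^{m-1}\|\Pi_0\cdots\Pi_{i-1}(T-\Pi_iT)\|\le\sum_{i=0}^{m-1}R^i(1+R)\epsilon_i.
\]
Here $\epsilon_0\le3\cdot2^{-\beta j}$, and $\epsilon_i\le3\cdot2^{-3\beta j/2}$ for $i\ge1$. As $R^m$ grows only polynomially in $j$, the sum is $\cO(R2^{-\beta j})$.

Expanding the projections, beginning with $\Pi_{m-1}$, gives \eqref{eq:TT} with
\[
G_0^k=u_{0,k},\qquad G_i^{k,l}(y)=u^*_{i-1,k}\big(u_{i,l}(\cdot,y)\big)\quad(0<i<m),\qquad G_m^k(y)=u^*_{m-1,k}\big(T(\cdot,y)\big).
\]
Each factor has norm at most $\max\{1,\|f\|\}$, and its variable takes at most $2^{jd}$ equally likely values. The pointwise bound follows.
\end{proof}

\subsection{Network construction}

For $0<\delta\le2^{-J}/3$, let $Q$ be the set of $x\in[0,1)^d$ that have no coordinate in any of the intervals $(k2^{-J}-\delta,k2^{-J})$, $1\le k<2^J$. The next lemma collects known constructions. Its four parts are, in order, from \citet[Lemma 6.3]{yang2022}, \citet[Theorem 4.6]{yang2025}, \citet[Lemma 5.3]{lu2021} and \citet[Theorem 2.1]{lu2021}.

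\begin{lemma}\label{lem:tools}
Let $N,L\ge2$. The implied constants below depend only on $d$ and $k$.
\begin{enumerate}
\item[(i)] For $1\le l\le J$, a network of width $\cO(N)$ and depth $\cO(1+l/\log_2N)$ computes $\lfloor2^lx\rfloor$ on $Q$.
\item[(ii)] Any map $\{1,\dots,N^2L^2\}\to\{0,1\}$ is computed by a network of width $\cO(N)$ and depth $\cO(L)$.
\item[(iii)] A network of width $\cO(N)$ and depth $\cO(L)$ approximates $t_1\cdots t_k$ on $[0,1]^k$ with error $\cO(N^{-L})$.
\item[(iv)] If $f\in C(\Omega)$ and $\phi\in\NN(N,L)$ differ by at most $\epsilon$ on $Q$, then some network of width $\cO(N)$ and depth $L+2d$ differs from $f$ by at most $\epsilon+d\,\omega_f(\delta)$ on $\Omega$. Here $\omega_f$ is the modulus of continuity of $f$.
\end{enumerate}
\end{lemma}

Say that a function has \emph{cost} $n\ge4$ if, for all $N,L\ge2$ with $NL\ge n$, it agrees on $Q$ with a network of width $\cO(N)$ and depth $\cO(L)$. The constants must be independent of $j$, $f$ and $\delta$. A constant factor in $n$ can be absorbed in the width. We use the following two rules a bounded number of times in succession.

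\emph{Sums.} A linear combination of $q$ functions of cost $n$ has cost $qn$. To see this, let $NL\ge qn$. Moving from $(2,2)$ to $(N,L)$ by unit steps, we find $2\le N'\le N$ and $2\le L'\le L$ with $n\le N'L'\le2n$. Realize each function with width $\cO(N')$ and depth $\cO(L')$. Arrange these networks in $\lceil L/L'\rceil$ consecutive groups of $\lceil2N/N'\rceil$ parallel ones, which gives at least $q$ places. A further $2d+2$ neurons per layer carry the input and the running sum.

\emph{Products.} Consider a bounded number of functions of cost $n\ge2^{jd/4}$ and of absolute value $2^{\cO(j)}$. For any fixed $b$, their product is within $2^{-bj}$ of a function of cost $n$. Indeed, map the range of each factor affinely into $[0,1]$, expand the product, and use Lemma \ref{lem:tools}(iii) with a large constant multiple of $L$. This is accurate enough because $N^L\ge NL\ge2^{jd/4}$.

We now implement \eqref{eq:TT}. If $NL\ge2^{jd/4}$, then $J=\cO(L\log_2N)$. So Lemma \ref{lem:tools}(i) computes $y_0,\dots,y_m$ with width $\cO(N)$ and depth $\cO(L)$. An affine map numbers the values of $y_i$ by consecutive integers. By Lemma \ref{lem:tools}(ii), a $\{0,1\}$-valued function of $y_0$ has cost $2^{jd/2}$, and one of $y_i$ with $i\ge1$ has cost $2^{jd/4}$.

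Round every factor in \eqref{eq:TT} to a multiple of $2^{-bj}$, where $b>dm+\beta$ is a fixed integer. A rounded factor is a linear combination of $\cO(j)$ functions with values in $\{0,1\}$. So the rounded $G_0^k$ has cost $j2^{jd/2}$, and the other rounded factors have cost $j2^{jd/4}$. By the two rules, each inner sum in \eqref{eq:TT} is approximated at cost $R^{m-1}j2^{jd/4}$, which is at most $j2^{jd/2}$ for large $j$. One more product and the sum over $k_0$ give a function $\phi$ of cost $Rj2^{jd/2}$ with
\[
|\phi-\tilde f|=\cO(R^m2^{jdm}2^{-bj})=\cO(2^{-\beta j})\qquad\text{on }Q.
\]
Hence $\|f-\phi\|_{L^p(Q)}=\cO(R2^{-\beta j})$.

If $p<\infty$, we truncate the output of the network at $\pm\sum_k\Phi_k$. This takes one more layer and does not increase the error at any point. We then choose $\delta$ so small that $\Omega\setminus Q$ contributes at most $2^{-\beta j}$. If $p=\infty$, we use Lemma \ref{lem:tools}(iv) with $\omega_f(\delta)\le2^{-\beta j}$. In both cases there is an integer $C_1$ such that, for all large even $j$,
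\[
\cE(\cF,\NN(C_1N,C_1L);L^p(\Omega))=\cO(j^{2d}2^{-\beta j})\qquad\text{if }N,L\ge2\text{ and }NL\ge j^{2d+1}2^{jd/2}.
\]
For large $NL$, take the largest even $j$ that meets this condition. Then $j\asymp\log_2NL$ and $2^{jd/2}\asymp NL/j^{2d+1}$. The error is $\cO((NL)^{-2\beta/d}j^\kappa)$, since $\kappa=2d+(2d+1)2\beta/d$. Replacing $N$ and $L$ by $\lfloor N/C_1\rfloor$ and $\lfloor L/C_1\rfloor$ completes the proof.

\section{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

We work in dimension one until the last paragraph. Since $\int_1^\infty\theta(t)\,dt/t<\infty$, the class $\cG(\theta)$ contains functions of arbitrarily small bandwidth. We recall the construction of \citet{ingham1934}.

\begin{lemma}\label{lem:ingham}
For every $\epsilon>0$ there is an even function $\chi\ge0$ in $\cG(\theta)$ with $\chi(0)=1$ and with $\hat\chi$ supported in $[-\epsilon,\epsilon]$.
\end{lemma}

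\begin{proof}
The numbers $a_k=e\,\theta(k)/k$ are summable. Choose $k_0$ with $\sum_{k\ge k_0}a_k\le\pi\epsilon$, and let
\[
\chi(x)=\prod_{k\ge k_0}\Big(\frac{\sin a_kx}{a_kx}\Big)^2.
\]
The partial products have Fourier transforms supported in $[-\epsilon,\epsilon]$, and they converge locally uniformly and in $L^1$. For large $|x|$, the integer $n=\lfloor|x|\theta(|x|)\rfloor$ is at most $|x|$, so $a_k|x|\ge e$ for $k\le n$. Hence $\chi(x)\le e^{k_0-n}$.
\end{proof}

We also need infinitely many periodic orbits of the doubling map that can be separated from each other.

\begin{lemma}\label{lem:orbit}
For $m\ge1$, let $\vartheta_m\in[1/8,1/4]$ be the number whose binary expansion repeats the word $001(01)^m$. Let $O_m=\{\pm2^i\vartheta_m\bmod1:i\ge0\}$. The sets $O_m$ are pairwise disjoint subsets of $[1/7,6/7]$ with $|O_m|\le4m+6$. There is $\epsilon_m>0$ such that every point of $O_m$ has distance greater than $\epsilon_m$, modulo $1$, from $[-1/8,1/8]$ and from all other points of $\bigcup_lO_l$.
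\end{lemma}

\begin{proof}
The expansion of $\zeta\in O_m$ is a shift of the expansion of $\vartheta_m$ or of its complement. In it, a digit equals the next one exactly at the positions of one residue class modulo $2m+3$. In particular, no three consecutive digits are equal, so $\zeta\in[1/7,6/7]$. The first $4m+7$ digits show two successive repetitions, so no point of $O_l$ with $l\ne m$ begins with the same $4m+7$ digits. Since $\zeta$ is not a dyadic rational, all numbers close to $\zeta$ do begin with these digits. The claims follow because $O_m$ is finite.
\end{proof}

\subsection{The generator}

Take $\chi$ from Lemma \ref{lem:ingham} with $\epsilon=1/200$, and put $\chi_0(x)=\chi(x)\sin(4\pi x/15)/(\pi x)$. Then $\hat\chi_0=\hat\chi*1_{[-2/15,2/15]}$ equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/7,1/7)$. For $m\ge1$, let $\chi_m$ be the function of Lemma \ref{lem:ingham} with $\epsilon=\epsilon_m$, multiplied by a constant so that $\hat\chi_m(0)=1$. Choose $b_m>0$ with $b_m\chi_m(x)\le2^{-m}e^{-|x|\theta(|x|)}$ for all $x$.

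Let $\lambda_m=1-1/n_m$, where the integers $n_m\ge8$ will be chosen below. Define
\[
W_m(x)=(1-\lambda_m)\sum_{i\ge0}\lambda_m^i\cos(2\pi2^i\vartheta_mx),\qquad\varphi=\chi_0+\sum_{m\ge1}b_m\chi_mW_m.
\]
Since $|W_m|\le1$, we have $\varphi\in\cG(\theta)$ for every choice of the $n_m$.

For $l\ge0$ and real $\zeta,\nu$, Poisson summation gives
\[
\sum_ne(n\zeta)\,\chi_l(y-n)\,e(\nu(y-n))=\sum_k\hat\chi_l(\zeta+k-\nu)\,e((\zeta+k)y).
\]
We apply this to each term of $\varphi$, that is, to $l=\nu=0$ and to $l\ge1$, $\nu=\pm2^i\vartheta_l$. All the series converge absolutely. If $|\zeta|\le1/8$, Lemma \ref{lem:orbit} shows that only $\chi_0$ contributes, and
\begin{equation}\label{eq:low}
\sum_ne(n\zeta)\varphi(y-n)=e(\zeta y).
\end{equation}
If $\zeta\in O_m$, the only contributions come from $l=m$ and $\nu\equiv\zeta\pmod1$, and for these the right side of the Poisson formula is $e(\nu y)$. Summing over $\zeta\in O_m$, we get
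\begin{equation}\label{eq:high}
\sum_n\gamma_m(n)\varphi(y-n)=b_mW_m(y),\qquad\gamma_m(n)=\sum_{\zeta\in O_m}e(n\zeta).
\end{equation}
The numbers $\gamma_m(n)$ are real, because $O_m=-O_m$ modulo $1$.

For every $j\ge0$,
\[
W_m(2^{-j}y)=(1-\lambda_m)\sum_{i<j}\lambda_m^i\cos(2\pi2^{i-j}\vartheta_my)+\lambda_m^jW_m(y).
\]
The frequencies in the finite sum are at most $1/8$. By \eqref{eq:low} and \eqref{eq:high}, $W_m(x)$ is therefore a series $\sum_nc_n\varphi(2^jx-n)$ with real coefficients bounded by $B_m:=1+(4m+6)/b_m$. This bound depends neither on $j$ nor on the integers $n_l$. We set
\[
f=\sum_{m\ge1}\delta_mW_m,\qquad0<\delta_m\le4^{-m}/B_m.
\]
For each $j$, the function $f$ is such a series with coefficients bounded by $1/3$. Its partial sums lie in $\cS_j(\varphi,1)$ and converge locally uniformly. This proves the first assertion of the theorem.

\subsection{The lower bound}

Let $h_m=2^{-n_m-1}/\vartheta_m\le2^{2-n_m}$, and consider the fourth difference
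\[
D_mu(x)=u(x-2h_m)-4u(x-h_m)+6u(x)-4u(x+h_m)+u(x+2h_m).
\]
We choose $\delta_1,n_1,\delta_2,n_2,\dots$ in this order. Besides $\delta_m\le4^{-m}/B_m$, we require that $\delta_m\le\delta_{m-1}/(256n_{m-1})$ for $m\ge2$. We then take an even $n_m\ge512/\delta_m$ so large that
\[
\sum_{l<m}\delta_l\|D_mW_l\|_\infty\le\frac{\delta_m}{8n_m}.
\]
This is possible because the Weierstrass functions $W_l$, $l<m$, are already fixed and are H\"older continuous, while $h_m$ is exponentially small in $n_m$. The later terms satisfy $\sum_{l>m}\delta_l\|D_mW_l\|_\infty\le32\delta_{m+1}\le\delta_m/(8n_m)$.

Write $n=n_m$, $\lambda=\lambda_m$ and $h=h_m$. The operator $D_m$ multiplies the $i$-th cosine in $W_m$ by $16\sin^4(\pi2^{i-n-1})$. This factor is $0$ for $i>n$, it is $16$ for $i=n$, and it is at most $16\cdot4^{-k}$ for $i=n-k$. We have $\lambda^n\ge1/3$ and $\sum_{k\ge1}(4\lambda)^{-k}\le2/5$. Hence, wherever $|\cos(\pi x/h)|\ge1/2$,
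\[
|D_mW_m(x)|\ge\frac{16\lambda^n}{n}\Big(\frac12-\frac25\Big)\ge\frac1{2n},\qquad\text{and so}\qquad|D_mf(x)|\ge\frac{\delta_m}{4n}.
\]
These points $x$ occupy a subset of $[0,1]$ of measure at least $\frac23(1-h)$.

Put $k_m=n/2$, and let $\phi$ be a continuous function with at most $2^{k_m}$ linear pieces on $[0,1]$. Outside a set of measure $4h2^{k_m}\le2^{4-n/2}$, the interval $[x-2h,x+2h]$ lies in one of the pieces, and then $D_m\phi(x)=0$. Thus $|D_m(f-\phi)|\ge\delta_m/(4n)$ on a subset of $[2h,1-2h]$ of measure at least $1/2$. Integrating over this set gives
\[
\|f-\phi\|_{L^1([0,1])}\ge\frac1{16}\cdot\frac{\delta_m}{8n}\ge\frac4{n^2}=k_m^{-2}.
\]
A network with $L\log_2(N+1)\le k_m$ has at most $2^{k_m}$ pieces, so \eqref{eq:lower} holds.

For $d>1$, use the generator $\varphi(x_1)\chi_0(x_2)\cdots\chi_0(x_d)$ and the function $f(x_1)$. This generator lies in $\cG(\theta)$ because $\sum_i|x_i|\theta(|x_i|)\ge|x|\theta(|x|)$. The series representations persist because $\sum_n\chi_0(t-n)=1$. The lower bound holds on every line parallel to the first axis, and we integrate it over these lines.

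\section{Proof of Proposition \ref{prop:boundary}}\label{sec:boundary}

Let $H(t)=\max\{0,1-|t|\}$. It is enough to treat $d=2$. For larger $d$, we use the planar example for the function $w(\cdot+\sqrt d)$ and multiply its generator by $H(x_3)\cdots H(x_d)$.

Let $q_m$ be the $m$-th odd prime and $P_m(t)=\sum_n\cos(2\pi n/q_m)H(t-n)$. Let $K$ be the piecewise linear function that is supported in $[1/2,2]$, has the knots $1/2,1,2$ and satisfies $K(1)=1$. With $\lambda_m=1-1/n_m$ and $n_m\ge8$, define
\[
V_m(x)=\sum_{i\ge0}\lambda_m^iP_m(2^ix_1)K(2^ix_2).
\]
This function is continuous, is bounded by $1$ and vanishes unless $0<x_2<2$. It has period $q_m$ in $x_1$. Since $q_m$ is odd, $\sum_{n=1}^{q_m}V_m(x_1-n,x_2)=0$.

For a sequence $\gamma$, write $(\gamma*u)(x)=\sum_n\gamma(n)u(x_1-n,x_2)$. Let $\gamma_m(n)=\sum_{k=1}^{q_m-1}e(kn/q_m)$, which equals $q_m-1$ if $q_m$ divides $n$ and $-1$ otherwise. The compactly supported function $v_m(x)=q_m^{-1}H(x_1/q_m)V_m(x)$ satisfies
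\[
(\gamma_m*v_m)(x)=q_m^{-1}\sum_{n=1}^{q_m}\gamma_m(n)V_m(x_1-n,x_2)=V_m(x).
\]
Different $\gamma_m$ have disjoint sets of frequencies. By Lagrange interpolation, there is a finitely supported real sequence $\pi_m$ with $\pi_m*\gamma_m=\gamma_m$ and $\pi_m*\gamma_l=0$ for $l<m$. So $u_m=\pi_m*v_m$ satisfies $\gamma_m*u_m=V_m$ and $\gamma_l*u_m=0$ for $l<m$. Define
\[
\varphi_1(x)=H(x_1)H(x_2),\qquad\varphi_2(x)=\sum_{m\ge1}b_mu_m(x_1,x_2-2m).
\]
The size and the support of $u_m$ have bounds that do not depend on $n_m$. We can therefore fix $b_m>0$, before the $n_m$ are chosen, so that $|\varphi_2(x)|\le w(|x|)$.

For $y_2\ge0$ we have
\[
\sum_n\gamma_m(n)\varphi_2(y_1-n,y_2+2m)=b_mV_m(y).
\]
Indeed, the terms of $\varphi_2$ with index below $m$ vanish there, and those with index above $m$ are annihilated by $\gamma_m$. Moreover, $V_m(2^{-j}y)-\lambda_m^jV_m(y)$ is a bilinear spline with integer knots that is bounded by $1$. Hence, on $\Omega$, the function $V_m$ agrees with an element of $\cS_j(\varphi)$ whose coefficients are at most $B_m:=1+q_m/b_m$. Choose $0<\delta_m\le4^{-m}/B_m$ with $\delta_{m+1}\le\delta_m/50$. Then $f=\sum_m\delta_mV_m$ has distance zero from each $\cS_j(\varphi,1)$ in $L^\infty(\Omega)$.

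Finally, choose the even integers $n_m=2k_m$ in turn, so large that
\[
\sum_{l<m}\delta_l\lambda_l^{n_m}\le\delta_m/50,\qquad\lfloor2^{n_m}/q_m\rfloor\ge2^{k_m},\qquad k_m^{-2}\le\delta_m/5.
\]
On the line $x_2=2^{-n_m}$ we have $f=\sum_l\delta_l\lambda_l^{n_m}P_l(2^{n_m}x_1)$, and the terms with $l\ne m$ add up to at most $\delta_m/20$ in absolute value. A network with $L\log_2(N+1)\le k_m$ has fewer than $2^{k_m}$ breakpoints on this line. It is therefore affine on one of the intervals $2^{-n_m}q_m[i,i+1]\subseteq[0,1]$, $i\in\bZ$. On such an interval, $P_m(2^{n_m}x_1)$ equals $1$ at both ends and is at most $-1/2$ somewhere between them. So the uniform error is at least
\[
\tfrac34\delta_m\lambda_m^{n_m}-\tfrac1{20}\delta_m\ge\tfrac15\delta_m\ge k_m^{-2}.
\]
This proves the proposition.

\begin{thebibliography}{99}

\bibitem[Ali and Nouy(2020)]{ali2020}
M.~Ali and A.~Nouy. Approximation theory of tree tensor networks: Tensorized univariate functions -- Part I. arXiv:2007.00118, 2020.

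\bibitem[Bartlett et~al.(1998)]{bartlett1998}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10:2159--2173, 1998.

\bibitem[Bierstone and Milman(2004)]{bierstone2004}
E.~Bierstone and P.~D. Milman. Resolution of singularities in Denjoy--Carleman classes. \emph{Selecta Mathematica (N.S.)}, 10:1--28, 2004.

\bibitem[Bierstone and Milman(2017)]{bierstone2017}
E.~Bierstone and P.~D. Milman. Malgrange division by quasianalytic functions. \emph{Journal of the London Mathematical Society}, 95:725--741, 2017. arXiv:1606.07824.

\bibitem[Daubechies et~al.(2023)]{daubechies2023}
I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z. Kovalsky, K.-C. Lin, J.~Park, G.~Petrova, and B.~Sober. Neural network approximation of refinable functions. \emph{IEEE Transactions on Information Theory}, 69:482--495, 2023.

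\bibitem[de~Boor et~al.(1994)]{deboor1994}
C.~de~Boor, R.~A. DeVore, and A.~Ron. Approximation from shift-invariant subspaces of $L_2(\bR^d)$. \emph{Transactions of the American Mathematical Society}, 341:787--806, 1994.

\bibitem[DeVore and Lorentz(1993)]{devore1993}
R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem[Dziuba\'nski and Hern\'andez(1998)]{dziubanski1998}
J.~Dziuba\'nski and E.~Hern\'andez. Band-limited wavelets with subexponential decay. \emph{Canadian Mathematical Bulletin}, 41:398--403, 1998.

\bibitem[Gantumur and Bolorkhuu(2026)]{gantumur2026}
T.~Gantumur and B.~Bolorkhuu. Atlas selectors and residual memory for exact ReLU realization of lattice refinement iterates. arXiv:2612.33135, 2026.

\bibitem[Herley and Vetterli(1993)]{herley1993}
C.~Herley and M.~Vetterli. Wavelets and recursive filter banks. \emph{IEEE Transactions on Signal Processing}, 41:2536--2556, 1993.

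\bibitem[Ingham(1934)]{ingham1934}
A.~E. Ingham. A note on Fourier transforms. \emph{Journal of the London Mathematical Society}, 9:29--32, 1934.

\bibitem[Khoromskij(2011)]{khoromskij2011}
B.~N. Khoromskij. $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. \emph{Constructive Approximation}, 34:257--280, 2011.

\bibitem[Lu et~al.(2021)]{lu2021}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53:5465--5506, 2021.

\bibitem[Nagler(2026)]{nagler2026}
T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem[Oseledets(2011)]{oseledets2011}
I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM Journal on Scientific Computing}, 33:2295--2317, 2011.

\bibitem[Siegel(2023)]{siegel2023}
J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research}, 24(357):1--52, 2023.

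\bibitem[Telgarsky(2016)]{telgarsky2016}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Yang(2025)]{yang2025}
Y.~Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. \emph{Applied and Computational Harmonic Analysis}, 2025. arXiv:2409.00901.

\bibitem[Yang et~al.(2022)]{yang2022}
Y.~Yang, Z.~Li, and Y.~Wang. Approximation in shift-invariant spaces with deep ReLU neural networks. \emph{Neural Networks}, 153:269--281, 2022. arXiv:2005.11949.

\bibitem[Yarotsky(2018)]{yarotsky2018}
D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.

\end{thebibliography}

\end{document}
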